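# The Optimal Cocktail: Exact Limits of Gradient Averaging over Sub-Bit Links

Claude

*Autonomous unpublished manuscript*

## Abstract

Training over a slow network leaves a fraction of a bit per parameter, and every update is compressed twice: before averaging and after. CocktailSGD showed empirically that a mixture of compressors works better here than its ingredients do. *Which mixture is best, and can any other scheme beat it?* We determine the smallest mean squared error of one round of compressed averaging, over all coding schemes, in the limit of many workers. The converse is uniform in the dimension. The optimum is itself a mixture: keep the blocks of highest energy, break ties with a shared random mask, and quantize. With equal uplink and downlink budgets, no retained coordinate gets fewer than 0.906 bits. For isotropic inputs and $R\le 0.906$ bits per parameter, the best scheme preserves a fraction $0.5646\ldots R$ of the energy, whereas uncoordinated schemes preserve at most $1.93R^2$. We obtain the corresponding limit for aggregation trees of every depth. On a quadratic problem, it also gives the exact slowdown of training without error memory.

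## 1. Introduction

Outside a data center, the network limits how fast large models can be trained. CocktailSGD (Wang et al., 2023) fine-tunes models of 20 billion parameters over 500Mbps links by compressing updates 117-fold, to about 0.14 bits per parameter. It chains random sparsification, top-K selection and quantization, and it applies the chain both to each worker's update and to their average. Its ablation study finds that every ingredient helps. Its analysis, however, takes the compressor as given. It does not tell us whether mixing is necessary, or whether a different method could do much better.

For a single isotropic message, mixing is unnecessary, since a good vector quantizer is already optimal. The round trip is harder to analyze, because the workers design the source that the server must compress. They might send sparse, low-rank or lattice-valued messages in the hope that the sum remains easy to describe. *What is the best way to spend a fraction of a bit per parameter on a round trip?*

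Our answer rests on three observations.

1. **Averaging erases structure.** On Gaussian inputs, whatever the workers send, the server's estimate is close to Gaussian. This holds even with far fewer workers than dimensions.
2. **Quantization losses multiply.** Each hop at rate $R$ retains a fraction of about $1.39R$ of what reaches it.
3. **A shared mask loses energy only once.** A coordinate kept by every worker can also be kept by the server.

**(Contribution 1)** We find the exact limit of one round of compressed averaging, for arbitrary block energies, link budgets and tree depth, as the fan-in grows (Theorem 3.2). The converse places no restriction on the encoders.

**(Contribution 2)** We show that selection by energy, random sparsification and quantization together attain this limit, and we compute their optimal proportions (Lemma 3.3 and Corollary 3.4).

**(Contribution 3)** We prove that a shared subspace is necessary. Over $h$ hops, uncoordinated schemes retain $O(R^h)$ of the energy, while the optimum retains $\Theta(R/\log h)$ (Theorem 3.6).

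**(Contribution 4)** We show that the same quantity determines the minimax convergence constant of methods without error memory on a quadratic problem (Theorem 3.7).

## 2. The Optimal Cocktail

**Problem Formulation.** Worker $i$ holds $X_i\in\mathbb R^d$. The workers form level 1 of a tree with $h\ge2$ levels. Every other node has $n\ge2$ children, so there are $N=n^{h-1}$ workers.

In a *scheme*, each node $u$ of level $j$ emits one message $M_u$ taking at most $2^{R_jd}$ values, where $R_j>0$. A worker's message is any function of its input. Any other node's message is any function of its children's messages. The root's message is broadcast and decoded to an estimate $\hat S$. All these functions may depend on a public seed that is independent of the inputs. The case $h=2$ is a parameter server with uplink rate $R_1$ and downlink rate $R_2$, and it includes sharded servers.

Let $S_u$ be the sum of the inputs below $u$, divided by the square root of their number. The target is $S=S_{\rm root}$, a rescaling of the average. The coordinates form $L$ blocks, such as layers, each of size $m=d/L$. Block $\ell$ has a known energy level $\lambda_\ell\in(0,1]$. We measure

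$$\mathrm{gain}=\frac1L\sum_{\ell}\lambda_\ell-\frac1d\,\mathbb E\|\hat S-S\|^2 .$$

We call $L=1$, $\lambda_1=1$ the *isotropic* case. There the gain is the round-trip analogue of the contraction factor $1-\omega^2$ of Wang et al.

### 2.1. Existing Bounds

Consider isotropic Gaussian inputs and equal rates $R$. The cut-set bound limits the gain to $1-4^{-R}$. Optimal Gaussian coding on every edge achieves $(1-4^{-R})^h$. Yang, Grover and Kar (2017) improve on the cut-set bound and show that Gaussian coding is nearly optimal as the distortion tends to zero. Slow networks operate at the opposite end, where the two expressions above have orders $R$ and $R^h$.

### 2.2. The Scheme

Algorithm 1 keeps a fraction $p_\ell$ of block $\ell$ and spends $r_{\ell j}$ bits per retained coordinate on hop $j$. We choose these parameters by solving

$$\Gamma=\max_{p_\ell\in[0,1],\ r_{\ell j}\ge0}\ \frac1L\sum_\ell\lambda_\ell\,p_\ell\prod_{j=1}^h\left(1-4^{-r_{\ell j}}\right)\quad\text{subject to}\quad\frac1L\sum_\ell p_\ell r_{\ell j}\le R_j\ \text{ for all }j.\tag{1}$$

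> **Algorithm 1.** Each worker first replaces $X_i$ by $0$ if $\|X_i\|>d$. Then, for every block $\ell$ with $p_\ell>0$:
>
> 1. The seed selects a uniformly random set $\Omega$ of $\kappa=\lfloor p_\ell m-\sqrt m\rfloor$ coordinates of the block. All nodes use this set.
> 2. Worker $i$ sends $Y_i=Q_{r_{\ell1}}(X_i|_\Omega)$.
> 3. A node $u$ of level $j\ge2$ sends $Y_u=Q_{r_{\ell j}}\big(n^{-1/2}\sum_cY_c\big)$, where $c$ ranges over its children.
> 4. On $\Omega$, the output is $v_\ell Y_{\rm root}$, where $v_\ell=\prod_j(1-4^{-r_{\ell j}})$.
>
> All other output coordinates are zero.

### 2.3. The Quantizer

We use a classical random spherical code (Sakrison, 1968), scaled to be unbiased. Every call uses fresh randomness.

> **Algorithm 2.** Quantizer $Q_r(y)$ for $y\in\mathbb R^\kappa$.
>
> 1. Draw $2^{\lfloor r\kappa\rfloor}$ independent uniform unit vectors from the seed. Let $\alpha$ be the expected maximum of their first coordinates.
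> 2. Send the index of the vector $e_*$ that has the largest inner product with $y$.
> 3. Round $\|y\|$ without bias to an adjacent integer $\nu$, and send $\nu$.
>
> **Output:** $\nu e_*/\alpha$.

## 3. Theoretical Analysis

We need one assumption on the inputs.

**Assumption 3.1.** (Bounded Energy) For every node $u$ and block $\ell$, the restriction $S_u^{(\ell)}$ of $S_u$ to that block satisfies $\mathbb E\|S_u^{(\ell)}\|^2\le\lambda_\ell m$. Also, $\mathbb E\|X_i\|^4\le3d^2$ for every worker.

This is the scaling of noise-dominated gradients. The inputs may be dependent or deterministic. The assumption holds for *Gaussian inputs*, by which we mean independent $X_i\sim\mathcal N(0,\Lambda)$, where $\Lambda$ is diagonal with entry $\lambda_\ell$ on block $\ell$.

With $b=\lceil\sqrt n\rceil$, put

$$\varepsilon_n=2\sqrt{b/n}\,\big(3+\sqrt{\ln(1+b)}\big)=O\big(n^{-1/4}\sqrt{\log n}\big).$$

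Throughout, $o(\cdot)$ refers to $d\to\infty$ with $n,h,L$, the energy levels and the rates fixed.

**Theorem 3.2.**

*(a) For every dimension and every scheme, the gain on Gaussian inputs is at most $\Gamma+(h-1)\varepsilon_n$.*

*(b) For large $d$, Algorithm 1 meets the bit budgets. Its gain is at least $\Gamma-o(1)$, uniformly over all inputs satisfying Assumption 3.1.*

*Consequently, the minimax gain tends to $\Gamma$ when $d\to\infty$ and then $n\to\infty$.*

**Remark I: Independence of Dimension.** The error $\varepsilon_n$ does not depend on $d$. This matters because models have many more parameters than workers, so the usual central limit theorem does not apply. Taking $L=d$ and rotating coordinates, part (a) covers every covariance $0\prec\Lambda\preceq I$.

**Remark II: Individual Downlinks.** For $h=2$ and $n\ge3$, suppose the server sends each worker its own message, which the worker decodes using its own input. Condition on that input and apply part (a) to the other $n-1$ workers. The gain is at most $\Gamma+\varepsilon_{n-1}+1/n$, so the limit is unchanged.

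**Remark III: The Shape of the Optimum.** In classical reverse water-filling, the rate of a component falls continuously to zero with its variance. With two or more hops, it drops to zero from a positive value.

**Lemma 3.3.** *Program (1) has a maximizer that uses every budget in full and has the following properties.*

1. *There is a threshold $\lambda_*$ such that $p_\ell=1$ if $\lambda_\ell>\lambda_*$, and $p_\ell=0$ if $\lambda_\ell<\lambda_*$.*
2. *Every block with $p_\ell>0$ has positive rates satisfying*
$$\sum_{j=1}^h\frac{r_{\ell j}\ln4}{4^{r_{\ell j}}-1}\le1,$$
*with equality if $p_\ell<1$.*
3. *If all budgets are equal, then $r_{\ell j}$ does not depend on $j$.*

Algorithm 1 uses this maximizer. Let $r_h$ be the positive solution of $4^r=1+hr\ln4$, so that $r_2\approx0.906$. With equal budgets, every retained coordinate receives at least $r_h$ bits, and exactly $r_h$ if its block is only partly kept. In the isotropic case the budget equation $pr=R$ then determines $p$ and $r$.

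**Corollary 3.4.** *In the isotropic case with equal budgets $R$,*

$$\Gamma=\begin{cases}\dfrac{R}{r_h}\,(1-4^{-r_h})^h,&R\le r_h,\\[2mm](1-4^{-R})^h,&R\ge r_h.\end{cases}$$

*The slope in the first case is $0.5646\ldots$ for $h=2$, and is asymptotic to $2/\log_2h$ as $h\to\infty$.*

Below $r_h$ bits, a smaller budget should therefore be met entirely by more sparsity, at unchanged precision. We next ask whether the shared mask can be avoided. For isotropic Gaussian inputs and a fixed seed, let $\Sigma_u$ be the covariance of $\mathbb E[S_u\mid M_u]$. This matrix records which directions the message describes.

**Definition 3.5.** A scheme is *uncoordinated* if:

1. the seed has one independent part per node, and $M_u$ uses only the parts in the subtree of $u$; and
2. for every non-root node, the average of $\Sigma_u$ over the seed is a multiple of the identity.

The second condition follows from symmetry under permutations and sign changes of the coordinates. Examples include top-K, symmetric scalar quantization, independent random masks, independent random codebooks, and compositions of these.

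**Theorem 3.6.** *Consider isotropic Gaussian inputs.*

*(a) Every uncoordinated scheme has gain at most $\prod_j(1-4^{-R_j})+2(h-1)\varepsilon_n$.*

*(b) Let $h=2$ and $R_1=R_2=R$. If any scheme has gain at least $\beta R$, where $\beta>0$, then the expected number of eigenvalues of $\frac1n\sum_i\Sigma_i$ above $\beta/3$ is at least $(\beta R/2-\varepsilon_n)d$.*

Thus, with many workers and small $R$, every scheme within a constant factor of the optimum contains a shared sparsifier. There is a subspace of expected dimension $\Omega(Rd)$, fixed before the data are seen, on which the average worker reveals a constant fraction of the variance.

Finally, we relate $\Gamma$ to convergence. Consider $f_\theta(z)=\frac12\|z-\theta\|^2$ with $\|\theta\|\le1$ and independent $\mathcal N(0,I)$ gradient noise. A method *without error memory* chooses a common query point and a scheme at each step, and applies the scheme to the fresh gradients. These choices and its final output $\hat z$ may depend arbitrarily on the seed and all earlier broadcasts. Let $\mathcal R_T$ be the minimax value of $\mathbb E\|\hat z-\theta\|^2$ over such methods after $T$ steps. Without compression this value is asymptotic to $d/(NT)$.

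**Theorem 3.7.** *With $\Gamma$ computed for the isotropic case,*

$$\frac1{\Gamma+(h-1)\varepsilon_n}\le\liminf_{T\to\infty}\frac{NT}{d}\mathcal R_T\le\limsup_{T\to\infty}\frac{NT}{d}\mathcal R_T\le\frac{1+o(1)}{\Gamma}.$$

## 4. Numerical Evaluation

This section evaluates formulas for isotropic Gaussian inputs in the limit of large dimension and fan-in. It reports no training runs.

**Ablation.** Table 1 removes one ingredient at a time at $R=0.16$, which is 100-fold compression of `fp16`.

| Hops $h$ | Precision $r_h$ | Optimal gain $\Gamma$ | Uncoordinated, at most | Shared mask, `fp16` values |
|---|---|---|---|---|
| 2 | 0.906 | 0.090 | 0.040 | 0.010 |
| 3 | 1.373 | 0.072 | 0.0079 | 0.010 |
| 4 | 1.686 | 0.063 | 0.0016 | 0.010 |

Table 1: Fraction of the energy of the average that survives one round.

**The CocktailSGD Configuration.** Wang et al. use a 10% mask, top-20% selection and 4-bit values. With an entropy-coded bitmap, this costs $R\approx0.152$. The largest 20% of Gaussian coordinates hold 65% of the energy. If both hops use the same mask and rounding error is ignored, the gain is about $0.1\times0.65^2=0.042$.

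At this rate the limit is $0.086$, and uncoordinated schemes are capped at about $0.036$. Under these idealizations, their recipe reaches about half of the optimum and beats every uncoordinated scheme, however much computation that scheme uses.

## 5. Related Work

**Bidirectional compression** has been studied through convergence rates (Tang et al., 2019; Condat et al., 2026) and through lower bounds for specified classes of compressors and algorithms (Huang et al., 2022; Tyurin, 2025). Albasyoni et al. (2020) study optimal compression of a single message. Theorem 3.2 optimizes over all encoders on all hops jointly.

**Combined methods** include Qsparse-local-SGD (Basu et al., 2019) and CocktailSGD. PowerSGD (Vogels et al., 2019) and ScaleCom (Chen et al., 2020) already exploit the fact that a common subspace survives aggregation. Theorem 3.6 supplies a converse to that design principle.

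**Lossy network computation** is the closest earlier theory. Su and El Gamal (2010) give bounds for distributed averaging, and Cuff, Su and El Gamal (2009) study a cascade. Yang, Grover and Kar (2017) treat Gaussian sums on trees, with bounds that meet at vanishing distortion. To our knowledge, Theorem 3.2 is the first exact characterization at every rate for trees of large fan-in. Concentrating a small budget to overcome a product of losses is also the idea behind bursty amplify-and-forward relaying (El Gamal et al., 2006).

**Gaussian approximation** in Wasserstein distance generally requires $n\gg d$ for small relative error (Zhai, 2018; Fang et al., 2026). Stronger results are known under a Poincaré inequality (Courtade et al., 2019); see also arXiv:2612.43060 for conditionally log-concave summands. Our messages are discrete and can have singular covariance. Lemma A.1 handles them by combining the coupling of Hua, Song and Tudose (2026), the martingale comparison of Eldan, Mikulincer and Zhai (2020), and a replacement argument in the style of Zhai (2018). The Fisher information step in Theorem 3.7 follows Barnes, Han and Özgür (2020).

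## 6. Conclusion

For one round of averaging among many workers, a mixture of sparsification and quantization is exactly optimal, and a shared subspace is indispensable at low rates. The result has three limits. The error $\varepsilon_n$ decays slowly, so the converse says little about a few workers. The optimal quantizer takes exponential time. We also do not determine the optimum when the workers can respond to the broadcast within a round, or can carry errors across steps as CocktailSGD does.

## A. Theoretical Analysis

Write $g(x)=1-e^{-x}$ and $q_j=R_j\ln4$. A message of level $j$ then takes at most $e^{q_jd/2}$ values. Given $a_1,\dots,a_h>0$, define for $w\ge0$

$$\phi_j(w)=\sup_{x\in[0,\infty)^j}\Big[w\prod_{i\le j}g(x_i)-\sum_{i\le j}a_ix_i\Big],\qquad\phi_0(w)=w.$$

Each $\phi_j$ is convex and nondecreasing, with $0\le\phi_j(w)\le w$. By definition,

$$\phi_{j-1}(w\,g(x))\le\phi_j(w)+a_jx\qquad(x\ge0).\tag{2}$$

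Section A.3 shows, independently of the other proofs, that the $a_j$ can be chosen so that

$$\Gamma=\frac1L\sum_\ell\phi_h(\lambda_\ell)+\sum_ja_jq_j.\tag{3}$$

### A.1. Proof of Theorem 3.2

*Part (a).* Fix the seed. Write $X_i=\Lambda^{1/2}G_i$ and $S_u=\Lambda^{1/2}G_u$, so that every $G_u$ is standard Gaussian. Define

$$U_u=\mathbb E[G_u\mid M_u],\qquad\Sigma_u=\operatorname{Cov}(U_u)\preceq I.$$

We prove by induction that, for every node $u$ of level $j$ and every $0\preceq W\preceq I$,

$$\operatorname{tr}(W\Sigma_u)\le\operatorname{tr}\phi_j(W)+d\sum_{i\le j}a_iq_i+(j-1)\varepsilon_nd.\tag{4}$$

Let $w_k$ be the eigenvalues of $W$. For a worker, Lemma A.2 gives $\operatorname{tr}(W\Sigma_u)\le\sum_kw_kg(x_k)$ with $\sum_kx_k\le q_1d$. Then (2) gives (4).

Now let $j\ge2$, and let $\bar\Sigma$ be the average of the children's matrices $\Sigma_c$. Diagonalize $W^{1/2}\bar\Sigma W^{1/2}=\sum_ks_ke_ke_k^\top$. Lemma A.2 gives $x_k\ge0$ with $\sum_kx_k\le q_jd$ and

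$$\operatorname{tr}(W\Sigma_u)\le\sum_ks_kg(x_k)+\varepsilon_nd=\frac1n\sum_c\operatorname{tr}(W'\Sigma_c)+\varepsilon_nd.$$

Here $W'=W^{1/2}CW^{1/2}$ and $C=\sum_kg(x_k)e_ke_k^\top$. Since $0\preceq W'\preceq I$, the induction hypothesis applies to every child with weight $W'$. It remains to bound $\operatorname{tr}\phi_{j-1}(W')$.

Arrange both $(w_k)$ and $(x_k)$ in decreasing order. By Horn's product inequality, the eigenvalues of $W'$ are log-majorized by the numbers $w_kg(x_k)$ (Horn and Johnson, 1991, §3.3). The function $t\mapsto\phi_{j-1}(e^t)$ is convex and nondecreasing. Together with (2), this yields

$$\operatorname{tr}\phi_{j-1}(W')\le\sum_k\phi_{j-1}(w_kg(x_k))\le\operatorname{tr}\phi_j(W)+a_jq_jd,$$

where zero eigenvalues are handled by continuity. This proves (4).

The best decoder outputs $\Lambda^{1/2}U_{\rm root}$ and has gain $\operatorname{tr}(\Lambda\Sigma_{\rm root})/d$. Apply (4) with $W=\Lambda$, use (3), and average over the seed.

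*Part (b).* After truncation, every vector passed to a quantizer has norm $O(d)$, so its rounded norm takes $O(\log d)$ bits. The term $-\sqrt m$ in $\kappa$ saves $\Omega(\sqrt d)$ bits on every hop. The budgets therefore hold for large $d$.

Let primes denote quantities formed from the truncated inputs. We have $\mathbb E\|X_i-X_i'\|^2\le\mathbb E\|X_i\|^4/d^2\le3$, and hence $\mathbb E\|S_u-S_u'\|^2\le3N$.

Fix a retained block and omit its index. The mask is independent of the inputs, so every node satisfies

$$\mathbb E\big\|S'_u|_\Omega\big\|^2\le s,\qquad\text{for some }s=\lambda\kappa+o(d).$$

Put $E_u=\mathbb E\|Y_u-S'_u|_\Omega\|^2$. Let $\bar E_u$ be the average of $E_c$ over the children of $u$, or zero for a worker.

Given the inputs and the mask, the children's errors are independent and centered. The input to the quantizer at $u$ therefore has mean squared error $\bar E_u$ and second moment at most $s+\bar E_u$. Lemma A.3 gives

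$$s+E_u\le\alpha^{-2}(s+\bar E_u+1).$$

Iterating over the levels,

$$\mathbb E\|Y_{\rm root}\|^2\le s+E_{\rm root}\le\lambda\kappa/v+o(d).\tag{5}$$

The error on this block, relative to $S'$, is thus at most

$$v^2E_{\rm root}+(1-v)^2s+\lambda(m-\kappa)+o(d)\le\lambda m-\lambda\kappa v+o(d).$$

A discarded block contributes at most $\lambda m+o(d)$. Replacing $S'$ by $S$ changes the total by $o(d)$. Summing over the blocks proves the claim. ∎

### A.2. Technical Lemmas

We write $\mathcal W_2$ for the quadratic Wasserstein distance.

**Lemma A.1.** *Let $(G_c,M_c)$, $c=1,\dots,n$, be independent pairs, where $G_c\sim\mathcal N(0,I_d)$ and $M_c$ takes finitely many values. Put $U_c=\mathbb E[G_c\mid M_c]$, $\Sigma_c=\operatorname{Cov}(U_c)$ and $\bar\Sigma=\frac1n\sum_c\Sigma_c$. Then*

$$\mathcal W_2\Big(n^{-1/2}\sum_cU_c,\ \mathcal N(0,\bar\Sigma)\Big)\le\tfrac12\varepsilon_n\sqrt d.$$

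*Proof.* We use two known results, in which $G$ is standard Gaussian.

- (Hua, Song and Tudose, 2026, Proposition 3.3.) Suppose $U$ has finite support and is dominated in convex order by $(1-\eta)G$ for some $\eta>0$. Then there is a coupling with $\mathbb E[G\mid U]=U$ in which each conditional law of $G$ has a log-concave density with respect to the standard Gaussian measure.
- (Caffarelli, 2000.) Any such law is the image of the standard Gaussian under a Lipschitz map $\Phi$ whose Jacobian is symmetric and satisfies $0\preceq\nabla\Phi\preceq I$ almost everywhere.

By Jensen's inequality, the first result applies to $(1-\eta)U_c$. We prove the bound for these vectors, still writing $U_c$ and $\Sigma_c$, and then let $\eta\to0$.

Take independent Brownian motions $B_0,B_1,\dots$, independent of the $U_c$. Realize the new coupling as $\tilde G_c=\Phi_{c,U_c}(B_c(1))$. Work in the filtration generated by the Brownian motions in which all $U_c$ are known at time zero. The Clark–Ocone formula gives

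$$\tilde G_c=U_c+\int_0^1H_c(t)\,dB_c(t),\qquad H_c(t)=\mathbb E\big[\nabla\Phi_{c,U_c}(B_c(1))\mid U_c,B_c(t)\big].$$

The processes $H_c$ are independent and satisfy $0\preceq H_c\preceq I$. Itô's isometry gives $\int_0^1\mathbb E(I-H_c^2)\,dt=\Sigma_c$.

*One group.* Add zero summands, with $H_c=I$, to obtain $b$ groups of size $b$. Fix a group $\mathcal B$ and a matrix $A\succ0$. Put

$$\Sigma_{\mathcal B}=\sum_{c\in\mathcal B}\Sigma_c,\qquad C_t=A+\sum_{c\in\mathcal B}H_c(t)^2,\qquad\bar C_t=\mathbb EC_t.$$

By Lévy's characterization,

$$d\tilde B=C_t^{-1/2}\Big(A^{1/2}dB_0+\sum_{c\in\mathcal B}H_c\,dB_c\Big)$$

defines a Brownian motion in our filtration. It is therefore independent of the $U_c$. We have

$$\sum_{c\in\mathcal B}U_c+\int_0^1C_t^{1/2}d\tilde B=A^{1/2}B_0(1)+\sum_{c\in\mathcal B}\tilde G_c\sim\mathcal N(0,A+bI).$$

On the other hand, $\int_0^1\bar C_t^{1/2}d\tilde B$ is independent of the $U_c$ and has law $\mathcal N(0,A+bI-\Sigma_{\mathcal B})$.

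We compare the two integrals. Applying $(\sqrt x-\sqrt y)^2\le(x-y)^2/y$ to each pair of eigenvalues gives

$$\|C_t^{1/2}-\bar C_t^{1/2}\|_F^2\le\operatorname{tr}\big(\bar C_t^{-1}(C_t-\bar C_t)^2\big).$$

Also $\bar C_t^{-1}\preceq A^{-1}$, and independence gives

$$\mathbb E(C_t-\bar C_t)^2\preceq\sum_{c\in\mathcal B}\mathbb E(I-H_c^2)^2\preceq\sum_{c\in\mathcal B}\mathbb E(I-H_c^2).$$

By Itô's isometry,

$$\mathcal W_2^2\Big(\sum_{c\in\mathcal B}U_c+\mathcal N(0,A+bI-\Sigma_{\mathcal B}),\ \mathcal N(0,A+bI)\Big)\le\operatorname{tr}(A^{-1}\Sigma_{\mathcal B}),\tag{6}$$

where the added Gaussian is independent of the $U_c$.

*All groups.* Put $A_l=bI+\Sigma_{\mathcal B_1}+\dots+\Sigma_{\mathcal B_l}$, and apply (6) to group $l$ with $A=A_l$. By concavity of $\ln\det$, the right side is at most $\ln\det A_l-\ln\det A_{l-1}$. These $b$ bounds sum to at most $d\ln(1+b)$.

Step $l$ absorbs group $l$ into a Gaussian of covariance $A_{l-1}+bI$ and produces one of covariance $A_l+bI$. Adding an independent vector to both arguments cannot increase $\mathcal W_2$. The triangle and Cauchy–Schwarz inequalities therefore give

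$$\mathcal W_2\Big(\sum_cU_c+\mathcal N(0,2bI),\ \mathcal N(0,n\bar\Sigma+2bI)\Big)\le\sqrt{bd\ln(1+b)}.$$

Removing $\mathcal N(0,2bI)$ from both arguments costs at most $2\sqrt{2bd}\le3\sqrt{bd}$. Divide by $\sqrt n$. ∎

**Lemma A.2.** *In the setting of Section A.1(a), let $u$ have level $j$, and let $0\preceq W\preceq I$. Let $s_k$ be the eigenvalues of $W^{1/2}\bar\Sigma W^{1/2}$, with $\bar\Sigma=I$ if $u$ is a worker. There are $x_k\ge0$ with $\sum_kx_k\le q_jd$ such that*

$$\operatorname{tr}(W\Sigma_u)\le\sum_ks_kg(x_k)+\varepsilon_nd.$$

*For a worker, the last term can be omitted.*

*Proof.* For a worker, set $V=Z=G_u$. Otherwise set $V=n^{-1/2}\sum_cU_c$. Since the subtrees are independent, $V$ is the conditional mean of $G_u$ given the children's messages. Use Lemma A.1 to couple it with $Z\sim\mathcal N(0,\bar\Sigma)$.

In both cases $U_u=\mathbb E[V\mid M_u]$ and $\mathbb E\|U_u\|^2\le d$. Hence

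$$\begin{aligned}\operatorname{tr}(W\Sigma_u)&=\mathbb E\big[2V^\top WU_u-U_u^\top WU_u\big]\\&\le\mathbb E\|W^{1/2}Z\|^2-\mathbb E\|W^{1/2}(Z-U_u)\|^2+2\sqrt{d\,\mathbb E\|V-Z\|^2}.\end{aligned}$$

The first term is $\sum_ks_k$, and the last is at most $\varepsilon_nd$. The vector $W^{1/2}U_u$ has entropy at most $q_jd/2$ nats. The Gaussian rate–distortion bound (Cover and Thomas, 2006, §10.3.3) therefore gives

$$\mathbb E\|W^{1/2}(Z-U_u)\|^2\ge\min\Big\{\sum_ks_ke^{-x_k}:x_k\ge0,\ \sum_kx_k\le q_jd\Big\}.$$

Take a minimizing $(x_k)$. ∎

**Lemma A.3.** *Algorithm 2 satisfies $\mathbb EQ_r(y)=y$ and $\mathbb E\|Q_r(y)\|^2\le(\|y\|^2+1)/\alpha^2$. For fixed $r>0$, $\liminf_{\kappa\to\infty}\alpha^2\ge1-4^{-r}$.*

*Proof.* For $y\neq0$, rotational symmetry gives $\mathbb Ee_*=\alpha y/\|y\|$. The rounding is independent and unbiased, with variance at most one. This proves the first two claims.

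Take $0<t<t'<\sqrt{1-4^{-r}}$. For $\kappa\ge3$, the first coordinate of a uniform unit vector has density at least $\frac12(1-x^2)^{(\kappa-3)/2}$ on $[-1,1]$. It exceeds $t$ with probability at least $\frac12(t'-t)(1-t'^2)^{(\kappa-3)/2}$. Multiplied by $2^{\lfloor r\kappa\rfloor}$, this tends to infinity. So the maximum exceeds $t$ with probability tending to one, and $\liminf\alpha\ge t$. ∎

### A.3. Proof of Lemma 3.3 and Equation (3)

Relax (1) by giving block $\ell$ a random vector $\xi_\ell\in[0,\infty)^h$. Maximize $\frac1L\sum_\ell\lambda_\ell\,\mathbb E\prod_jg(\xi_{\ell j})$ subject to $\frac1L\sum_\ell\mathbb E\xi_{\ell j}\le q_j$. Program (1) is the case in which $\xi_\ell$ equals $(r_{\ell j}\ln4)_j$ with probability $p_\ell$ and is zero otherwise.

The feasible laws form a tight, weakly closed set, and the integrand is bounded and continuous. So the maximum is attained. The relaxed problem is linear in the laws, and $\xi_\ell=0$ is strictly feasible. Lagrange duality gives multipliers $a_j\ge0$ for which its value equals the right side of (3). Moreover, each optimal $\xi_\ell$ almost surely maximizes

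$$J_\lambda(x)=\lambda\prod_jg(x_j)-\sum_ja_jx_j\qquad\text{at }\lambda=\lambda_\ell.$$

The optimum is positive, so some maximizer has all coordinates positive. If $a_j$ were zero, increasing $x_j$ would improve that maximizer. Hence all $a_j>0$, and every budget is tight by complementary slackness.

We claim that $J_\lambda$ has at most one nonzero maximizer. Such a point has all coordinates positive, since otherwise its value is negative. Put $F=\lambda\prod_jg(x_j)>0$. Stationarity gives $a_j=F/(e^{x_j}-1)$, so

$$x_j=\ln(1+F/a_j),\qquad J_\lambda(x)=\Psi(F):=F-\sum_ja_j\ln(1+F/a_j).$$

The function $\Psi$ is strictly convex and $\Psi(0)=0$. It therefore takes each nonnegative value at most once on $(0,\infty)$. Since $\Psi(F)=\phi_h(\lambda)\ge0$, both $F$ and $x$ are determined.

Each optimal $\xi_\ell$ thus takes at most one nonzero value. The relaxation is exact, which proves (3). The three properties follow.

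1. Put $\lambda_*=\inf_{x\in(0,\infty)^h}\big(\sum_ja_jx_j\big)/\prod_jg(x_j)$. For $\lambda<\lambda_*$, zero is the only maximizer. For $\lambda>\lambda_*$, zero is not a maximizer.
2. At a nonzero maximizer, $0\le J_\lambda(x)=F\big(1-\sum_jx_j/(e^{x_j}-1)\big)$. If $p_\ell<1$, zero is also a maximizer, and equality holds.
3. If $a_i<a_j$, then $x_i>x_j$ at every nonzero maximizer. Tightness then gives $q_i>q_j$. So equal budgets force equal multipliers, and hence equal rates. ∎

### A.4. Proof of Theorem 3.6

*Part (a).* Put $\gamma_u=\mathbb E\operatorname{tr}\Sigma_u/d$, where the expectation is over the seed. For a worker, Lemma A.2 and the concavity of $g$ give $\gamma_u\le g(q_1)$.

Let $u$ have level $j\ge2$, and let $\bar\gamma$ be the average of its children's values. The matrices $\Sigma_c$ are independent, lie between $0$ and $I$, and have means $\gamma_cI$. Hence $\mathbb E\|\bar\Sigma-\bar\gamma I\|_F^2\le d/n$.

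Apply Lemma A.2 with $W=I$. For every seed,

$$\sum_ks_kg(x_k)\le\bar\gamma\sum_kg(x_k)+\sum_k|s_k-\bar\gamma|\le d\,\bar\gamma\,g(q_j)+\sqrt d\,\|\bar\Sigma-\bar\gamma I\|_F.$$

Since $n^{-1/2}\le\varepsilon_n$, taking expectations gives $\gamma_u\le\bar\gamma\,g(q_j)+2\varepsilon_n$. The gain is at most $\gamma_{\rm root}$, so induction proves the claim.

*Part (b).* At the root, separate the eigenvalues that are at most $\beta/3$. Using $g(x)\le\min\{x,1\}$,

$$\sum_ks_kg(x_k)\le\frac\beta3\,Rd\ln4+\#\{k:s_k>\beta/3\}.$$

Since $(\ln4)/3<1/2$, the claim follows from Lemma A.2 after averaging over the seed. ∎

### A.5. Proof of Theorem 3.7

*Lower bound.* Fix the seed, the earlier broadcasts and $\theta$. The fresh gradients are $z-\theta+G_i$. The next broadcast $M$ is therefore the root message of a scheme applied to the standard Gaussian vectors $G_i$, with the shift absorbed into its encoders.

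Differentiating the Gaussian density shows that the score of $M$ with respect to $\theta$ is $-\sqrt N\,\mathbb E[G_{\rm root}\mid M]$. By (3) and (4), its Fisher information has trace at most $Nd\,\Gamma'$, where $\Gamma'=\Gamma+(h-1)\varepsilon_n$. By the chain rule, the whole transcript has Fisher information of trace at most $TNd\,\Gamma'$.

Choose a smooth prior, compactly supported in the unit ball, whose Fisher information has finite trace $I_0$. The van Trees inequality (Gill and Levit, 1995) bounds the Bayes squared error below by $d^2$ divided by the sum of these two traces. Thus

$$\mathcal R_T\ge\frac{d^2}{TNd\,\Gamma'+I_0}.$$

Multiply by $NT/d$ and let $T\to\infty$.

*Upper bound.* At step $t$, run Algorithm 1 on the gradients at $z_t$. Let $D_t=\frac d{\kappa\sqrt N}Y_{\rm root}$, extended by zero outside $\Omega$. Start at $z_1=0$, and let $z_{t+1}$ be the projection of $z_t-D_t/t$ onto the unit ball.

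Condition on $\Delta=z_t-\theta$, which has norm at most 2. Every node satisfies $\mathbb E\|S_u\|^2\le d+4N$. For $X=\Delta+G$, Gaussian tail bounds give

$$\eta^2:=\sup_{\|\Delta\|\le2}\mathbb E\big[\|X\|^2\mathbf 1_{\|X\|>d}\big]=o(1).$$

The derivation of (5) therefore applies. It yields $\mathbb E\|D_t\|^2\le\sigma^2$, where $\sigma^2=(1+o(1))\,d/(\Gamma N)$.

The mean of $D_t$ is $\Delta-\mathbb E[X\mathbf 1_{\|X\|>d}]$. The subtracted term vanishes at $\Delta=0$. Its Jacobian in $\Delta$ is $\mathbb E[X\mathbf 1_{\|X\|>d}G^\top]$, which has operator norm at most $\eta$. Hence $\langle\mathbb ED_t,\Delta\rangle\ge(1-\eta)\|\Delta\|^2$.

Projection does not increase the distance to $\theta$. So $u_t=\mathbb E\|z_t-\theta\|^2$ satisfies

$$u_{t+1}\le\Big(1-\frac{2(1-\eta)}t\Big)u_t+\frac{\sigma^2}{t^2}.$$

Chung's lemma (1954) for this recursion gives $\limsup_t t\,u_t\le\sigma^2/(1-2\eta)$, uniformly in $\theta$. This is the claimed bound. ∎
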